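# Sharp Oracle Ratios for Aggregating Confidence Balls with Partially Ordered Bias Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimators that come with confidence balls and with unknown bias bounds whose partial order is known, and we ask how closely an aggregate can match an oracle that knows those bounds. For scalar targets, the optimal ratio is known to be $2$ on a total order and $2\kappa$ on any other meet-semilattice with $\kappa$-subadditive radii. The vector case was left open. For $\kappa\ge1$ and any $n$-dimensional normed space $X$, we prove that the ratio is exactly $2\kappa E(X)$ on every semilattice of breadth greater than $n$, where $E(X)$ is Grünbaum's expansion constant. On total orders the constant $2$ fails: the optimal constant over all norms is $4/(3-\sqrt{1+2/e})=2.377\ldots$, and over Hilbert spaces it lies in $[2.00005,2.0005]$. We also find the optimal ratios for rules that return one of the candidates. On the real line, these lower the previous bounds $5$ and $4\kappa+1$ to $3$ and $(3\kappa+\sqrt{9\kappa^2+4\kappa})/2$.

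## 1 Introduction

Bandwidths, regularization weights and history lengths all trade bias against uncertainty. The uncertainty can often be quantified from data, whereas about the bias one may know only the direction in which each hyperparameter moves its bound. One hyperparameter then orders the bias bounds totally, and several order them partially.

Anonymous (2027) studied the best worst-case ratio between the error of an aggregate and the smallest bias-plus-radius bound among the candidates. They call this ratio the *minimax inefficiency*, and the rule attaining it OACIS. Their Theorem 4.2 determines its largest value for real-valued targets. The proof uses the fact that pairwise intersecting intervals share a point, and the authors leave higher-dimensional uncertainty sets as an open direction. Such sets arise whenever the target is a parameter vector or a function. Their bounds for *selection*, where the output must be one of the candidates, also come without matching lower bounds.

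We address both questions. Our contributions, summarized in Table 1.1, are:

- a sharp bound for every finite-dimensional normed space, which is the scalar constant multiplied by a classical invariant of the norm;
- the exact norm-independent constant for total orders, with a curve of unimprovable bias and radius coefficients;
- a proof that the Hilbert constant for total orders exceeds $2$, by at most $5\cdot10^{-4}$; and
- sharp constants for selection, which improve the known ones already on the line.

Table 1.1: Worst-case oracle ratios for $\kappa\ge1$. Entries in the last column are exact, except for the interval.

| Rule | Order | Space | Anonymous (2027), $X=\mathbb R$ | This paper |
|---|---|---|---|---|
| Aggregation | breadth $>n$ | $\dim X=n$ | $2\kappa$ | $2\kappa E(X)$ |
| Aggregation | worst chain | worst norm | $2$ | $2.377\ldots$ |
| Aggregation | worst chain | worst Hilbert | $2$ | $[2.00005,\,2.0005]$ |
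| Selection | any chain | any | $\le5$ | $3$ |
| Selection | any non-chain | $\mathbb R$ | $\le4\kappa+1$ | $\frac12(3\kappa+\sqrt{9\kappa^2+4\kappa})$ |
| Selection | worst | worst norm | $\le4\kappa+1$ | $4\kappa+1$ |

**Paper organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main results. Sections 5 and 6 give their statistical and computational consequences, and Section 7 lists what remains open. The appendices contain the full proofs of the main results.

## 2 Related work

**Lepski-type methods.** Comparing ordered estimators through their confidence radii goes back to Lepskii (1991). Goldenshluger & Lepski (2011) minimize a radius plus a bias proxy built from pairwise comparisons, and our selector for chains has this form. Mathé (2006) formulates Lepski's principle in metric spaces, with an oracle constant that depends on the ratio of consecutive radii. For scalar black-box estimators, Tucker & Lee (2021) refine the rule of Su et al. (2020) and obtain the universal constant $3+\sqrt6$.

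**Optimal oracle ratios.** The closest work is Anonymous (2027). We take from it the model, the subadditivity condition and the reduction to the least compatible bias bound. Jain et al. (2022) treat chains in metric spaces when the target lies in every ball up to an unknown index, so that the oracle uses only unbiased candidates. They obtain the optimal factor $2$, and the factor $3$ by selection. Our results show that when the oracle may use biased candidates, the factor $3$ remains attainable but the factor $2$ does not. Bousquet et al. (2019) use minimax duality to separate aggregation from selection in density estimation, and our upper bounds for aggregation on chains also start from duality.

**Intersections of balls.** The expansion constant is due to Grünbaum (1959; 1960). Its values in Corollary 4.1 are classical, and we derive them only for completeness. Milentijević & Schmid (2026) prove a related inflation theorem for Euclidean balls. One of our lower bounds is built in the zero-sum hyperplane of $\ell_\infty^N$, a standard extremal space for Jung's constant. Our Hilbert upper bound ends with the Riccati method for Hardy inequalities (Beesack, 1961).

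## 3 Problem setup

Let $X\ne\{0\}$ be a real reflexive Banach space, for example a finite-dimensional normed space or a Hilbert space. Let $(\mathcal V,\preceq)$ be a finite meet-semilattice with at least two elements. An *input* $\mathcal I=(m,u)$ assigns a center $m_v\in X$ and a radius $u_v\ge0$ to each $v\in\mathcal V$. A *state* consists of a target $\theta^\star\in X$, surrogates $\eta_v\in X$ and bias bounds $b_v\ge0$. It is *compatible* with $\mathcal I$ if it meets two assumptions.

**Assumption I: Coverage.** $\|\eta_v-m_v\|\le u_v$ for every $v$.

**Assumption II: Ordered bias bounds.** $\|\eta_v-\theta^\star\|\le b_v$ for every $v$, and $b_w\le b_v$ whenever $w\preceq v$.

**Definition 3.1** (Inefficiencies). With $0/0=1$ and $c/0=\infty$ for $c>0$, put
$$\bar\alpha(x;\mathcal I)=\sup_{\text{compatible states}}\frac{\|x-\theta^\star\|}{\min_v(b_v+u_v)},$$
$$\bar\alpha^\star(\mathcal I)=\inf_{x\in X}\bar\alpha(x;\mathcal I),\qquad \bar\alpha^\star_{\rm d}(\mathcal I)=\min_{v}\bar\alpha(m_v;\mathcal I).$$

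**Definition 3.2** (Subadditive inputs). For $\kappa\ge1/2$, let $\mathbb I_\kappa$ consist of the inputs with $u_{v\wedge w}\le\kappa(u_v+u_w)$ for all $v,w$. Write
$$\Gamma_\kappa(X,\mathcal V)=\sup_{\mathcal I\in\mathbb I_\kappa}\bar\alpha^\star(\mathcal I),\qquad \Gamma^{\rm d}_\kappa(X,\mathcal V)=\sup_{\mathcal I\in\mathbb I_\kappa}\bar\alpha^\star_{\rm d}(\mathcal I).$$

On a chain, every input belongs to $\mathbb I_1$. Our lower bounds concern $\kappa\ge1$. When $\kappa<1$, the least element $\bot$ has $u_\bot\le\frac{\kappa}{1-\kappa}u_v$ for all $v$, so the least biased candidate is already within a constant factor of the oracle.

**Definition 3.3** (Breadth). Given $v_1,\dots,v_k\in\mathcal V$, write $v_S=\bigwedge_{i\in S}v_i$ for nonempty $S\subseteq\{1,\dots,k\}$. The elements are *independent* if $v_S\preceq v_i$ holds only for $i\in S$. The *breadth* of $\mathcal V$ is the largest number of independent elements.

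A semilattice has breadth at least $2$ exactly when it is not a chain. A product of $d$ nontrivial chains has breadth at least $d$: lower one coordinate of the top element at a time.

## 4 Minimax analysis

For $t\in X$, define
$$b^\star_v(t)=\max_{w\preceq v}\big(\|t-m_w\|-u_w\big)_+,\qquad R(t)=\min_v\{u_v+b_v^\star(t)\}.$$
The next proposition, proved in Section A, turns the problem into one about intersecting balls.

**Proposition 4.1** (Ball characterization). *Every compatible state has $b_v\ge b_v^\star(\theta^\star)$ for all $v$, and every target admits a compatible state with equality. Hence, for $y\ge1$,*
$$\bar\alpha(x;\mathcal I)\le y\iff \|x-t\|\le yR(t)\ \text{ for all }t\in X.\tag{1}$$
*For all $s,t\in X$ and $v,w\in\mathcal V$,*
$$\|s-t\|\le 2u_{v\wedge w}+b_v^\star(s)+b_w^\star(t).\tag{2}$$
*In particular, every $\mathcal I\in\mathbb I_\kappa$ satisfies*
$$\|s-t\|\le2\kappa\{R(s)+R(t)\}.\tag{3}$$

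### 4.1 Partial orders

For $k\ge2$, let
$$E_k(X)=\sup\ \inf_{x\in X}\ \max_{1\le i\le k}\frac{\|x-t_i\|}{\rho_i},$$
where the supremum runs over $t_i\in X$ and $\rho_i>0$ with $\|t_i-t_j\|\le\rho_i+\rho_j$ for all $i,j$. The *expansion constant* is $E(X)=\sup_kE_k(X)$. It is the factor by which pairwise intersecting balls must be inflated to be sure of a common point.

**Theorem 4.1** (Sharp bound in normed spaces). *For $\kappa\ge1/2$, every $\mathcal I\in\mathbb I_\kappa$ admits $x$ with $\bar\alpha(x;\mathcal I)\le2\kappa E(X)$. If $\kappa\ge1$ and $\mathcal V$ has breadth at least $k\ge2$, then $\Gamma_\kappa(X,\mathcal V)\ge2\kappa E_k(X)$. In particular, if $\kappa\ge1$ and the breadth exceeds $\dim X$, then*
$$\Gamma_\kappa(X,\mathcal V)=2\kappa E(X).$$

*Proof sketch.* The upper bound follows from (1) and (3). For the converse, we place the centers of an arbitrary pairwise intersecting family at independent elements of $\mathcal V$. Any subfamily of these centers fits in a ball of radius $\frac12\sum\rho_i$, which is the radius that subadditivity allows at the corresponding meet. Section B gives the full proof. □

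**Corollary 4.1** (Explicit constants). *Let $\kappa\ge1$.*

1. *For Euclidean $\mathbb R^n$ and breadth greater than $n$, $\Gamma_\kappa=2\kappa\sqrt{2n/(n+1)}$.*
2. *For $\ell_\infty^n$ and any $\mathcal V$ that is not a chain, $\Gamma_\kappa=2\kappa$.*
3. *The supremum of $\Gamma_\kappa(X,\mathcal V)$ over all $\mathcal V$ is at most $2\sqrt2\,\kappa$ for Hilbert spaces and at most $4\kappa$ in general. Neither constant can be lowered.*

Taking $n=1$ recovers the partial-order case of Theorem 4.2 of Anonymous (2027) for $\kappa\ge1$.

### 4.2 Total orders

On a chain, Theorem 4.1 gives the bound $4$, and $2\sqrt2$ in Hilbert space. The true constants are much smaller. For $0<r\le1/2$, put
$$c_u(r)=\frac{2e}{e-r},\qquad c_b(r)=1+\frac{c_u(r)}{4r}.$$

**Theorem 4.2** (Sharp bound for chains). *Fix $r\in(0,1/2]$. For every $X$ and every input on a chain, there is $x\in X$ such that all compatible states satisfy*
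$$\|x-\theta^\star\|\le\min_v\{c_b(r)\,b_v+c_u(r)\,u_v\}.\tag{4}$$
*If either coefficient is decreased, the statement fails in some finite-dimensional space. Consequently,*
$$\sup_{X}\ \sup_{\mathcal V\text{ a chain}}\Gamma_1(X,\mathcal V)=\frac{4}{3-\sqrt{1+2/e}}=2.377\ldots$$

*Proof sketch.* We average the centers and minimizers of the functions $b_v^\star$. By duality, it suffices to find good weights against any distribution on the oracle's index. One explicit density on the quantiles of that distribution always works. It uses centers below the median and minimizers above it. The equality case suggests the matching example. Section C gives the full proof. □

Since $c_u(r)>2$ and $c_b(r)\to\infty$ as $r\to0$, no finite bias coefficient can be paired with the radius coefficient $2$ for all norms.

**Theorem 4.3** (Chains in Hilbert space). *On a chain in a Hilbert space, every input admits $x$ with $\bar\alpha(x;\mathcal I)\le2.0005$. Some input on a chain in a finite-dimensional Euclidean space has $\bar\alpha^\star(\mathcal I)\ge2.00005$.*

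*Proof sketch.* The dual problem is to bound the variance of a distribution of targets. Adding the targets in decreasing order of their oracle indices reduces this to a Hardy inequality. The lower bound uses balls at many scales, whose directions decorrelate slowly with the logarithm of the radius. Section D gives the full proof. □

### 4.3 Discretization

**Theorem 4.4** (Sharp bounds for selection). *Let $\kappa\ge1$.*

1. *If $\mathcal V$ is a chain, then $\Gamma^{\rm d}_1(X,\mathcal V)=3$ for every $X$. The bound is achieved by $m_q$, where $q$ minimizes*
$$S_v=u_v+\max_{w\preceq v}\big(\|m_v-m_w\|-u_v-u_w\big)_+.\tag{5}$$
2. *If $\mathcal V$ is not a chain, then $\Gamma^{\rm d}_\kappa(\mathbb R,\mathcal V)=\frac12\big(3\kappa+\sqrt{9\kappa^2+4\kappa}\big)$.*
3. *In general $\Gamma^{\rm d}_\kappa(X,\mathcal V)\le4\kappa+1$, with equality for $X=\ell_\infty^5$ and breadth at least $5$.*

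The proof is in Section E. Parts 1 and 2 give the exact worst case of discretized OACIS. For $\kappa=1$, they replace the earlier bound $5$ by $3$ on chains and by $(3+\sqrt{13})/2=3.302\ldots$ on multidimensional grids.

## 5 Statistical analysis

The bounds extend to random centers $\widehat m$ and radii $\widehat u$ that need not cover the surrogates, because a coverage failure acts as additional bias. Keep Assumption II and put
$$\Delta_v=\max_{w\preceq v}\big(\|\widehat m_w-\eta_w\|-\widehat u_w\big)_+.$$

**Proposition 5.1** (Error bound). *Let $\alpha\ge1$, and let the random point $\widehat\theta$ satisfy $\bar\alpha(\widehat\theta;(\widehat m,\widehat u))\le\alpha$. Then*
$$\|\widehat\theta-\theta^\star\|\le\alpha\min_v(b_v+\widehat u_v+\Delta_v),\qquad \mathbb E\|\widehat\theta-\theta^\star\|\le\alpha\min_v(b_v+\mathbb E\widehat u_v+\mathbb E\Delta_v).$$

*Proof.* The triangle inequality and Assumption II give $b_v^\star(\theta^\star)\le b_v+\Delta_v$. Apply (1), and then take expectations for each $v$. □

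All $\Delta_v$ vanish on the event of simultaneous coverage, so the first inequality also bounds the error quantiles.

## 6 Algorithms

The selector (5) needs $O(|\mathcal V|^2)$ distance evaluations. The aggregate in Theorem 4.2 is obtained by minimizing the $|\mathcal V|$ convex functions $b_v^\star$ and then solving the linear system (7) in $2|\mathcal V|$ weights. In Hilbert space, the minimax problem itself has a convex–concave form.

**Proposition 6.1** (Convex formulation). *Let $X$ be a Hilbert space, and suppose the affine hull $M$ of the centers is not all of $X$. Let $y\ge1$. If some $x$ has $\bar\alpha(x;\mathcal I)\le y$, then so does its projection onto $M$. For $x\in M$, this bound holds if and only if*
$$\|t-x\|^2+\min_{w\preceq v}\big\{(u_w+b)^2-\|t-m_w\|^2\big\}-y^2(u_v+b)^2\le0$$
*for all $v\in\mathcal V$, $t\in M$ and $b\ge b_v^\star(t)$. The left side is convex in $x$ and concave in $(t,b)$.*

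*Proof.* Reflection in $M$ preserves $R$, and the set of $x$ satisfying (1) is convex. This proves the first claim. Next, (1) says that $\|x-t'\|\le y(u_v+b)$ whenever $b\ge b_v^\star(t')$. Write $t'=t+\xi$ with $t\in M$ and $\xi$ orthogonal to $M$. Then $b\ge b_v^\star(t')$ holds exactly when $b\ge b_v^\star(t)$ and $\|\xi\|^2$ is at most the displayed minimum. Maximizing over $\xi$ gives the criterion. For each $w$, the terms $\|t\|^2$ cancel and $b^2$ has coefficient $1-y^2\le0$, which gives concavity. □

If $M=X$, one can first add a dimension. The resulting point lies in $X$ and satisfies the dimension-free bounds of Corollary 4.1 and Theorem 4.3.

## 7 Conclusion

On sufficiently broad partial orders, the cost of not knowing the bias bounds depends on the norm only through its expansion constant. On chains, the worst-case cost is $2.377\ldots$ for aggregation and $3$ for selection.

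We have not determined the exact Hilbert constant for chains. For breadth $k$ with $2\le k\le\dim X$, we have shown only that $\Gamma_\kappa$ lies between $2\kappa E_k(X)$ and $2\kappa E(X)$. We also make no claim that the stability and linear running time of scalar OACIS extend to vectors.

## A Proof of the ball characterization and auxiliary lemmas

*Proof of Proposition 4.1.* The first part follows Lemmas C.1 and C.2 of Anonymous (2027). For a compatible state and $w\preceq v$, we have $\|\theta^\star-m_w\|\le u_w+b_w\le u_w+b_v$. Hence $b_v\ge b_v^\star(\theta^\star)$. Conversely, given $t$, let $\eta_v$ be a point of the $v$-th ball nearest to $t$. Then $(t,\eta,b^\star(t))$ is compatible. This proves the first claim, and (1) follows.

The triangle inequality through $m_{v\wedge w}$ gives (2). For (3), let $v$ and $w$ attain $R(s)$ and $R(t)$, and use subadditivity and $2\kappa\ge1$. □

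The next lemma is the minimax theorem applied to $(x,\lambda)\mapsto\sum_i\lambda_if_i(x)$.

**Lemma A.1** (Duality). *Let $f_1,\dots,f_k$ be continuous convex functions on a compact convex set $C$ in a finite-dimensional space. Suppose that for every probability vector $\lambda$, some $x\in C$ has $\sum_i\lambda_if_i(x)\le0$. Then some $x\in C$ has $f_i(x)\le0$ for all $i$.*

**Lemma A.2** (Planting targets). *Let $\kappa\ge1$ and let $\mathcal V$ have breadth at least $k\ge2$. Take $t_1,\dots,t_k\in X$ and $r_1,\dots,r_k>0$. Put $r_{\{i\}}=r_i$, and $r_S=\kappa\sum_{i\in S}r_i$ for $|S|\ge2$. Suppose points $c_S$, indexed by the nonempty $S\subseteq\{1,\dots,k\}$, satisfy $\|c_S-t_i\|\le r_S$ for $i\in S$. Then some input in $\mathbb I_\kappa$ has all its centers among the $c_S$ and satisfies $R(t_i)\le r_i$ for every $i$.*

*Proof.* Choose independent $v_1,\dots,v_k$. The elements $v_S$ are distinct. Give $v_S$ the center $c_S$ and radius $r_S$. Give every other element the ball of the full set $\{1,\dots,k\}$, which has the largest radius and contains all $t_i$.

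Subadditivity is immediate for a pair that includes one of these other elements. For the remaining pairs, $v_S\wedge v_T=v_{S\cup T}$ and
$$r_{S\cup T}\le\kappa\sum_{i\in S\cup T}r_i\le\kappa(r_S+r_T).$$
By independence, the ball of every $w\preceq v_i$ contains $t_i$. Thus $b^\star_{v_i}(t_i)=0$ and $R(t_i)\le r_i$. □

## B Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Consider the closed balls with center $t$ and radius $(E(X)+\varepsilon)(2\kappa R(t)+\varepsilon)$, for all $t\in X$ and $\varepsilon>0$. By (3) and the definition of $E(X)$, any finitely many have a common point. They are weakly compact, so all of them share a point $x$. Two tangent balls show that $E(X)\ge E_2(X)\ge1$. Hence (1) applies and gives $\bar\alpha(x;\mathcal I)\le2\kappa E(X)$.

For the lower bound, take $t_i,\rho_i$ as in the definition of $E_k(X)$. Put $r_i=\rho_i/(2\kappa)$ and $c_{\{i\}}=t_i$. Let $|S|\ge2$, let $\lambda$ be a probability vector on $S$, and let $\bar t=\sum_j\lambda_jt_j$. Then
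$$\sum_i\lambda_i\|\bar t-t_i\|\le\sum_{i\ne j}\lambda_i\lambda_j(\rho_i+\rho_j)=2\sum_i\lambda_i(1-\lambda_i)\rho_i\le\frac12\sum_{i\in S}\rho_i=r_S.$$
Lemma A.1, applied on the convex hull of $\{t_i\}_{i\in S}$, gives a point $c_S$ within $r_S$ of each of them. The input from Lemma A.2 then satisfies
$$\bar\alpha(x;\mathcal I)\ge2\kappa\max_i\frac{\|x-t_i\|}{\rho_i}\qquad\text{for every }x.$$
Hence $\Gamma_\kappa\ge2\kappa E_k(X)$. Finally, if $\dim X=n$, Helly's theorem gives $E(X)=E_{n+1}(X)$. □

*Proof of Corollary 4.1.* In a Hilbert space, take $t_1,\dots,t_k$ and $\rho_i$ as above, and a probability vector $\lambda$ with mean $\bar t$. Then
$$\sum_i\lambda_i\|t_i-\bar t\|^2\le\sum_{i<j}\lambda_i\lambda_j(\rho_i+\rho_j)^2=\sum_i\lambda_i\rho_i^2+\Big(\sum_i\lambda_i\rho_i\Big)^2-2\sum_i\lambda_i^2\rho_i^2 .$$
Two applications of Cauchy–Schwarz bound this by $(2-2/k)\sum_i\lambda_i\rho_i^2$. Lemma A.1 gives $E_k\le\sqrt{2-2/k}$, and a regular simplex gives equality in dimension at least $k-1$. This proves part 1 and the Hilbert claim in part 3.

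Pairwise intersecting boxes have a common point, so $E_2(\ell_\infty^n)=E(\ell_\infty^n)=1$. This proves part 2.

In any space, the center of the smallest ball shows that $E(X)\le2$. In the zero-sum hyperplane of $\ell_\infty^k$, take $t_i(j)=2\cdot\mathbf 1\{j=i\}-2/k$ and $\rho_i=1$. Every $x$ in the hyperplane has a coordinate $x(i)\le0$, and then $\|x-t_i\|\ge2-2/k$. Letting $k\to\infty$ completes part 3. □

## C Proof of Theorem 4.2

Write $c_u=c_u(r)$ and $c_b=c_b(r)$, and label the chain by consecutive integers.

### C.1 Upper bound

The function $b_v^\star$ is convex, continuous and coercive, so it attains its minimum $\delta_v$ at some point $p_v$. Regard the $m_w$ and $p_w$ as $2|\mathcal V|$ labeled points, and define
$$K(v,p_w)=\delta_w+2u_{\min(v,w)},\qquad K(v,m_w)=u_w+2(\delta_w+u_v)\mathbf 1\{v<w\}.$$
Each labeled point $z$ satisfies
$$\|t-z\|\le b_v^\star(t)+K(v,z)\qquad\text{for all }t,v.\tag{6}$$
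For $z=p_w$ this is (2). For $z=m_w$ with $w\le v$, it follows from the definition of $b_v^\star$. For $z=m_w$ with $w>v$, pass through $p_w$ and use $\|p_w-m_w\|\le u_w+\delta_w$.

We claim that some probability vector $\pi$ satisfies
$$\sum_z\pi_zK(v,z)\le c_uu_v+(c_b-1)\delta_v\qquad\text{for all }v.\tag{7}$$
Then $x=\sum_z\pi_zz$ satisfies (4), by (6), convexity of the norm, and $\delta_v\le b_v^\star(\theta^\star)\le b_v$.

By Lemma A.1, it suffices to satisfy the $\lambda$-average of (7) for an arbitrary probability vector $\lambda$. Split $[0,1]$ into consecutive intervals of lengths $\lambda_1,\lambda_2,\dots$, and let $v(s)$ be the index of the interval containing $s$. Write $u(s)=u_{v(s)}$ and $\delta(s)=\delta_{v(s)}$. For almost every $s$,
$$\sum_v\lambda_vK(v,m_{v(s)})\le u(s)+2s\,\delta(s)+2\int_0^su,$$
$$\sum_v\lambda_vK(v,p_{v(s)})=2(1-s)u(s)+\delta(s)+2\int_0^su.$$
Let $z(s)=m_{v(s)}$ for $s\le1/2$ and $z(s)=p_{v(s)}$ otherwise. With $\phi(s)=\min\{1,2(1-s)\}$, we obtain
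$$\sum_v\lambda_vK(v,z(s))\le\phi(s)u(s)+\delta(s)+2\int_0^su.\tag{8}$$

Define
$$f(s)=c_u\cdot\begin{cases}re^{2s-1},&0\le s\le\frac12,\\ r/\{4(1-s)^2\},&\frac12\le s\le1-r,\\ 1/(4r),&1-r\le s\le1,\end{cases}\qquad F(s)=\int_s^1f.$$
The function $f$ is continuous and nondecreasing, so $f\le c_u/(4r)=c_b-1$. Direct integration gives
$$\phi f+2F=c_u\ \text{ on }[0,1-r],\qquad \phi f+2F=\frac{c_u(1-s)}r\le c_u\ \text{ on }[1-r,1].$$
At $s=0$ this reads $2F(0)=c_u(1-r/e)=2$, so $f$ is a probability density.

Let $\pi$ be the law of $z(s)$ when $s$ has density $f$. By (8) and Fubini's theorem,
$$\sum_{v,z}\lambda_v\pi_zK(v,z)\le\int_0^1(\phi f+2F)u+\int_0^1f\delta\le\sum_v\lambda_v\{c_uu_v+(c_b-1)\delta_v\}.$$
This proves the claim, and hence (4).

### C.2 Lower bound

Let $n$ be large, and set $N=2n$, $\ell=\lfloor rN\rfloor$ and $r_n=\ell/N\le1/2$. We work in the affine hyperplane $H\subset\ell_\infty^N$ of vectors whose coordinates have mean $1$. A translation identifies $H$ with a normed space. Let $G$ be the set of the last $\ell$ coordinates, and put
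$$\rho_v=(1-1/n)^{v-1}\quad(1\le v\le n+1),\qquad\rho=\rho_{n+1},\qquad\beta=2r_n\rho.$$
Note that $\frac2N\sum_{k<v}\rho_k=1-\rho_v$.

**The input.** For $1\le v\le n+1$, set $u_v=\rho_v$, and define a center $m_v$ and an auxiliary point $y_v$ by
$$m_v(k)=\begin{cases}\rho_v+2\rho_k,&k<v,\\ \rho_v,&k\ge v,\end{cases}\qquad y_v(k)=\begin{cases}2\rho_k,&k<v,\\ N\rho_v/(N-v+1),&k\ge v.\end{cases}$$
Both have mean $1$, and $N\rho_v/(N-v+1)\le2\rho_v$. For the last candidate, set $u_{n+2}=0$ and
$$y_{n+2}(k)=\begin{cases}\beta+2\rho_{\min(k,n+1)},&k\notin G,\\ \beta,&k\in G,\end{cases}\qquad m_{n+2}(k)=\begin{cases}y_{n+2}(k)+\frac{\beta r_n}{1-r_n},&k\notin G,\\0,&k\in G.\end{cases}$$
Both have mean $\beta+(1-\rho)+(1-2r_n)\rho=1$.

**The targets.** For a coordinate $j\notin G$, put $v(j)=\min(j,n+1)$ and $\beta_j=0$. For $j\in G$, put $v(j)=n+2$ and $\beta_j=\beta$. Let $t_j'$ be $y_{v(j)}$ with its $j$-th coordinate replaced by $-\beta_j$. We check that
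$$\|t_j'-m_w\|\le u_w+\beta_j\qquad\text{for }w\le v(j).$$
First let $w\le n+1$, so that $j\ge w$. For $k<w$, we have $t'_j(k)-m_w(k)=\beta_j-\rho_w$. For $k\ge w$, we have $m_w(k)=\rho_w$ and $t_j'(k)\in[-\beta_j,2\rho_w+\beta_j]$. If $w=n+2$, the coordinates differ by $\beta$ on $G$ and by $\beta r_n/(1-r_n)\le\beta$ elsewhere.

The replacement lowered one coordinate by at most $2$. Adding a constant in $[0,2/N]$ to every coordinate of $t_j'$ therefore gives a point $t_j\in H$ with
$$b^\star_{v(j)}(t_j)\le\beta_j+2/N,\qquad\|x-t_j\|\ge x(j)+\beta_j-2/N\quad\text{for all }x\in H.$$

**Averaging.** Suppose that for every large $n$, some $x\in H$ satisfies (4) with nonnegative coefficients $c_b',c_u'$. Apply this bound to the target $t_j$, the bias bounds $b^\star(t_j)$ and the index $v(j)$, and average over $j$. The mean of $x(j)$ is $1$, that of $\beta_j$ is $r_n\beta$, and that of $u_{v(j)}$ is $\frac12-r_n\rho$. Thus
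$$1+r_n\beta-\frac2N\le c_b'\Big(r_n\beta+\frac2N\Big)+c_u'\Big(\frac12-r_n\rho\Big).$$
As $n\to\infty$, we have $r_n\to r$ and $\rho\to1/e$, so
$$1\le(c_b'-1)\frac{2r^2}{e}+c_u'\Big(\frac12-\frac re\Big).$$
The right side is strictly increasing in both coefficients. At $(c_b,c_u)$ it equals $c_u(e-r)/(2e)=1$. Hence neither coefficient can be decreased.

Finally, $c_b(r)=c_u(r)$ is equivalent to $2r^2+2er-e=0$. The positive root is $r=\frac12(\sqrt{e^2+2e}-e)<\frac12$, and the common value of the coefficients is $4/(3-\sqrt{1+2/e})$. □

## D Proof of Theorem 4.3

### D.1 Upper bound

Put $h=1.00025$ and $A=4h^2=2.0005^2$. By (1) and weak compactness, it suffices to find $x$ with $\|x-t_i\|^2\le AR(t_i)^2$ for finitely many given targets $t_i$. By Lemma A.1, it is enough to show that
$$\sum_i\lambda_i\Big\|t_i-\sum_j\lambda_jt_j\Big\|^2\le A\sum_i\lambda_iR(t_i)^2\tag{9}$$
for every probability vector $\lambda$.

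Let $v_i$ attain $R(t_i)$, and order the targets so that $v_1\succeq v_2\succeq\cdots$. Split $(0,1]$ into consecutive intervals of lengths $\lambda_i$. On the $i$-th interval, let the step functions $t,m,u,b$ take the values $t_i$, $m_{v_i}$, $u_{v_i}$, $b_{v_i}^\star(t_i)$. The ordering gives
$$\|t(\sigma)-m(s)\|\le u(s)+b(\sigma)\qquad\text{for }\sigma\le s.\tag{10}$$

**A variance recursion.** Define
$$\bar t(s)=\frac1s\int_0^st,\qquad Q(s)=\int_0^s\|t(\sigma)-\bar t(s)\|^2d\sigma,$$
$$D(s)=Q(s)-\int_0^sb^2,\qquad J(s)=\int_0^sb.$$
Then (9) reads $Q(1)\le A\int_0^1(u+b)^2$. Squaring (10) and integrating over $\sigma\le s$ gives
$$s\|m(s)-\bar t(s)\|^2+D(s)\le su(s)^2+2u(s)J(s).$$
Outside finitely many points, $Q'=\|t-\bar t\|^2\le2\|t-m\|^2+2\|m-\bar t\|^2$. Therefore
$$D'\le2(u+b)^2+2u^2+\frac{4uJ-2D}s-b^2=(2u+b)^2+\frac{4uJ-2D}s.$$
Equivalently, $(s^2D)'\le s^2(2u+b)^2+4suJ$. Integration yields
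$$Q(1)\le\int_0^1\big\{b^2+s^2(2u+b)^2+4suJ\big\}\,ds.$$

Put $a=A-4s^2>0$, $d=A-1-s^2\ge3-s^2$, and $W=\sqrt a\,u+\sqrt d\,b$. Since $(A-2s^2)^2-ad=A+(A-4)s^2>0$ and $u,b\ge0$,
$$A(u+b)^2-b^2-s^2(2u+b)^2=au^2+2(A-2s^2)ub+db^2\ge W^2.$$
It remains to prove
$$\int_0^14suJ\le\int_0^1W^2.\tag{11}$$

**A Hardy inequality.** We construct a continuously differentiable $g$ on $(0,1]$ with
$$0\le g\le3/s,\qquad-g'\ge\max\{g^2/d,\ 4s^2/a\}.\tag{12}$$
Let $g_0=3/s-2s/5$. Then
$$-g_0'\cdot(3-s^2)-g_0^2=\frac35-\frac{14}{25}s^2>0,$$
so $-g_0'\ge g_0^2/d$.

The function $-g_0'=3/s^2+2/5$ decreases, while $\psi:=4s^2/a=s^2/(h^2-s^2)$ increases. At $s=0.89$ we have $\psi<3.81<4.18<-g_0'$. At $s=0.9$ we have $\psi>4.25>4.11>-g_0'$. So the two functions cross at a unique $s_0\in(0.89,0.9)$.

Set $g=g_0$ on $(0,s_0]$ and $g(s)=g_0(s_0)-\int_{s_0}^s\psi$ on $[s_0,1]$. Then $g\le g_0$ and $-g'=\max\{-g_0',\psi\}$. Moreover,
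$$g_0(s_0)>g_0(0.9)>2.97,\qquad\int_{0.89}^1\psi=\frac h2\ln\Big(8001\cdot\frac{0.11025}{1.89025}\Big)-0.11<2.965.$$
Hence $g\ge g(1)>0$, and (12) follows.

With $\gamma=\sqrt{-g'}$, (12) gives $gb+2su\le\gamma W$. Consequently,
$$(gJ^2)'+4suJ=-\gamma^2J^2+2J(gb+2su)\le-\gamma^2J^2+2\gamma JW\le W^2.$$
Since $J=O(s)$, the product $gJ^2$ tends to $0$ as $s\to0$, and it is nonnegative at $s=1$. Integrating proves (11).

### D.2 Lower bound

Now put $A=2.00005^2=4+\varepsilon$, where $\varepsilon=0.0002000025$. Consider
$$k(s)=e^{-|s|}+\tfrac1{20}\big(1-e^{-2|s|}\big).$$
We have $k(0)=1$. The Fourier transform of $k-\frac1{20}$ is $\frac2{1+\tau^2}-\frac1{5(4+\tau^2)}>0$, so $k$ is positive definite. Hence, for any $7\ge s_1>\dots>s_N\ge0$, there are unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^{N+1}$ with $\langle\xi_i,\xi_j\rangle=k(s_i-s_j)$. Let $\xi_0$ be a unit vector orthogonal to all of them.

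**The input.** On the chain $1\prec\dots\prec N+1$, set $m_{N+1}=0$, $u_{N+1}=0$, and
$$q_i=20e^{s_i},\qquad u_i=\frac{q_i^2}{2(q_i+1)},\qquad m_i=(q_i-u_i)\xi_i\qquad(i\le N).$$
Then $\|m_i\|^2=u_i^2+2u_i$. Thus $\|{\pm\xi_0}-m_i\|=u_i+1$ for all $i\le N+1$, and $R(\pm\xi_0)\le1$.

Let $t_i=q_i\xi_i$. For $j\le i$,
$$\|t_i-m_j\|^2-u_j^2=q_i^2+2u_j-2q_i(q_j-u_j)\langle\xi_i,\xi_j\rangle.$$
This is nonpositive because, with $z=q_i/q_j=e^{-|s_i-s_j|}$,
$$\frac{q_i^2+2u_j}{2q_i(q_j-u_j)}=z+\frac{q_j^2-q_i^2}{q_iq_j(q_j+2)}\le z+\frac{1-z^2}{20}=\langle\xi_i,\xi_j\rangle.$$
Hence $R(t_i)\le u_i$.

**A necessary inequality.** Suppose $\bar\alpha(x;\mathcal I)\le\sqrt A$. Applying (1) to $\pm\xi_0$ and to $t_i$ gives
$$\|x\|^2+1\le A,\qquad\|x\|^2-2q_i\langle x,\xi_i\rangle+q_i^2\le Au_i^2.$$
Take weights $w_i\ge0$ with $\sum_iw_i=3.2$, and put $\nu_i=w_i/q_i$, so that $\sum_i\nu_i<1$. Adding the inequalities with weights $1-\sum_i\nu_i$ and $\nu_i$ yields
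$$\|x\|^2-2\Big\langle x,\sum_iw_i\xi_i\Big\rangle+\sum_i\nu_i(q_i^2-Au_i^2+A-1)\le3+\varepsilon.$$
From $2u_i=q_i-1+1/(q_i+1)$ we get $4u_i^2\le(q_i-1)^2+2$ and $u_i\le q_i/2$. So $q_i^2-Au_i^2+A-1\ge2q_i-\varepsilon q_i^2/4$. Completing the square in $x$ shows that the measure $\omega=\sum_iw_i\delta_{s_i}$ satisfies
$$\int(2-5\varepsilon e^s)\,d\omega(s)-\iint k(s-s')\,d\omega(s)\,d\omega(s')\le3+\varepsilon.\tag{13}$$

**A violation.** Let $\omega_0$ be $0.4$ times the sum of the unit mass at $0$ and Lebesgue measure on $[0,7]$. Its total mass is $3.2$, and
$$\int e^sd\omega_0=0.4e^7,\qquad\int e^{-|s-s'|}d\omega_0(s')=0.4(2-e^{s-7})\quad(0\le s\le7).$$
It follows that $\iint e^{-|s-s'|}d\omega_0d\omega_0=2.4$, and so $\iint k\,d\omega_0d\omega_0\le2.4+3.2^2/20=2.912$. Since $2\varepsilon e^7<0.44$, the left side of (13) at $\omega_0$ is at least
$$6.4-0.44-2.912=3.048>3+\varepsilon.$$
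The integrands are continuous, so a sufficiently fine discretization of $\omega_0$ with the same mass also violates (13). For the corresponding input, no $x$ has $\bar\alpha(x;\mathcal I)\le2.00005$. □

## E Proof of Theorem 4.4

**Part 1.** Fix $t\in X$ and $v\in\mathcal V$, and write $b=b_v^\star(t)$. For $w\preceq v$, the triangle inequality through $t$ gives $\|m_v-m_w\|\le u_v+u_w+2b$. Hence $u_q\le S_q\le S_v\le u_v+2b$.

If $q\preceq v$, then $\|m_q-t\|\le u_q+b\le u_v+3b$. If $v\preceq q$, then $\|m_q-m_v\|\le S_q+u_v$, so
$$\|m_q-t\|\le S_q+2u_v+b\le3(u_v+b).$$
By (1), $\bar\alpha(m_q;\mathcal I)\le3$.

For the lower bound, take a unit vector $\xi$. Give the least element center $0$ and radius $1$, and give all other elements center $2\xi$ and radius $0$. Then $R(\frac32\xi)\le\frac12$ and $R(-\xi)\le1$. These two targets show that the centers $0$ and $2\xi$, respectively, have inefficiency at least $3$.

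**Part 2.** Let $y=\frac12(3\kappa+\sqrt{9\kappa^2+4\kappa})$. Then $y>3\kappa$ and $y^2=3\kappa y+\kappa$, that is,
$$(y-\kappa)(y-2\kappa)=\kappa(2\kappa+1).\tag{14}$$
Suppose every center has inefficiency greater than $y$. For each center, choose a target violating (1). Among these finitely many targets, let $s$ maximize $s-yR(s)$ and let $t$ minimize $t+yR(t)$. Put $P=R(s)$ and $Q=R(t)$. Every center then lies strictly below $s-yP$ or strictly above $t+yQ$.

Let $v$ and $w$ attain $P$ and $Q$. Since $|m_v-s|\le P$, the center $m_v$ is not below $s-yP$. Therefore $s+P\ge m_v>t+yQ$. Symmetrically, $t-Q\le m_w<s-yP$. Combining each of these with (3) gives
$$(y-2\kappa)Q<(2\kappa+1)P,\qquad(y-2\kappa)P<(2\kappa+1)Q.\tag{15}$$
Because $\kappa\ge1$, the center $m_{v\wedge w}$ is within $\kappa(P+Q)$ of both $s$ and $t$. If it lies below $s-yP$, then $(y-\kappa)P<\kappa Q$. Multiplying this by the first inequality in (15) contradicts (14). If it lies above $t+yQ$, then $(y-\kappa)Q<\kappa P$, and the second inequality gives the same contradiction.

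For the lower bound, put $z=\kappa/(y-\kappa)$ and $M=\kappa(1+z)$. Then $M/z=y$ and $2M+z=y$. Apply Lemma A.2 with
$$(r_1,r_2)=(1,z),\quad(t_1,t_2)=(M,-M),\quad c_{\{1\}}=M+1,\quad c_{\{2\}}=-M-z,\quad c_{\{1,2\}}=0.$$
The centers $0$ and $M+1$ are at distance at least $M=yr_2$ from $t_2$. The center $-M-z$ is at distance $yr_1$ from $t_1$. So every center has inefficiency at least $y$.

**Part 3.** For the upper bound we adapt the selector in Proposition 4.2 of Anonymous (2027). Each $b_v^\star$ attains its minimum, so $R$ attains its minimum at some $p$. Let $q$ attain $R(p)$. By (3), every $t$ satisfies
$$\|m_q-t\|\le R(p)+2\kappa\{R(p)+R(t)\}\le(4\kappa+1)R(t).$$

For the lower bound, apply Lemma A.2 in $\ell_\infty^5$ with $r_i=1$ and $t_i(j)=4\kappa\,\mathbf 1\{j\ne i\}$. For $|S|\le4$, let $c_S$ equal $4\kappa+1$ off $S$. On $S$, let it equal $0$ if $|S|=1$ and $2\kappa$ otherwise. For $|S|=5$, let every coordinate of $c_S$ equal $4\kappa+1$.

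For $i\in S$, the distance from $c_S$ to $t_i$ is $1$ when $|S|=1$, is $2\kappa$ when $2\le|S|\le4$, and is $4\kappa+1\le5\kappa$ when $|S|=5$. In each case it is at most $r_S$, so the lemma applies. Every center has some coordinate $j$ equal to $4\kappa+1$. It is then at distance at least $4\kappa+1$ from $t_j$, while $R(t_j)\le1$. □
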